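\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\bm{1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\cL}{\bm{\mathcal{L}}}
\newcommand{\hA}{\widehat{\bA}}
\newcommand{\hD}{\widehat{\bD}}
\newcommand{\hE}{\widehat{\bE}}
\newcommand{\hL}{\widehat{\cL}}
\newcommand{\hmu}{\widehat{\bm{\mu}}}
\newcommand{\Abar}{\overline{\bA}}
\newcommand{\Lbar}{\overline{\cL}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\Ex}{\mathbb{E}}

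\begin{document}

\title{A Short Proof that the Spectral Barycentre\\ Recovers a Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The spectral barycentre summarizes a sample of graphs by combining their mean Laplacian
  spectrum with a greedily chosen Soules basis. Meyer, who introduced this construction,
  gave the following guarantee: the greedy search finds the communities of a stochastic
  block model, and for a balanced model the barycentre converges to the population mean. We
  give a short proof. Once its denominator is cleared, the criterion of the search is a
  strictly convex quadratic on each community, so an optimal cut cannot fall inside a
  community. This observation and a dimension count replace the case analysis and the two
  inductions of the original argument. We also obtain explicit error bounds, and we show
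  that convergence persists when the search is run on the observed graphs instead of their
  expectation.
\end{abstract}

\section{Introduction, problem statement, and related work}

\subsection{The barycentre graph}
A barycentre of a sample of graphs is a graph whose total squared distance to the sample is
as small as possible. Meyer \cite{meyer} measures this distance between the spectra of the
normalized Laplacians.

We first fix the notation. A graph on $\{1,\ldots,n\}$ has adjacency matrix $\bA$ and degree
matrix $\bD=\diag(\bA\one)$, where $\one$ is the all-ones vector. We set
$\hA=\bD^{-1/2}\bA\bD^{-1/2}$, with zero rows and columns at isolated nodes. The normalized
Laplacian $\cL=\id-\hA$ has eigenvalues $0\le\lambda_1\le\cdots\le\lambda_n\le2$. For a
sample $\bA^{(1)},\ldots,\bA^{(T)}$, the sample means of $\bA$ and of $\lambda_k$ are $\Abar$
and $\lbar_k$. The indicator vector of a set $B$ is $\one_B$, the spectral norm is
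$\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

\subsection{Formulation of the problem}
The spectral distance prescribes eigenvalues but no eigenvectors. For graphs with $M$
communities, the estimator of \cite{meyer} keeps $\lbar_1,\ldots,\lbar_M$, sets the other
eigenvalues to $1$, and takes as Laplacian of the barycentre
\begin{equation}
  \hL=\sum_{k\le M}\lbar_k\,\bpsi_k\bpsi_k^\top+\sum_{k>M}\bpsi_k\bpsi_k^\top .
  \label{Lhat}
\end{equation}
The orthonormal basis $\bpsi_1,\ldots,\bpsi_n$ comes from a greedy search among Soules bases.
The problem is to prove that this search finds the communities, and that $\hL$ and the graph
built from it approach their population counterparts.

\subsection{State of the art}
The recovery of the communities is \cite[Lemma~5 and Corollary~1]{meyer}. Its proof goes
through five auxiliary statements (Lemmas 6--9 and Corollary~2 there). They comprise an
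entrywise induction for $\sum_k\bpsi_k\bpsi_k^\top$, a case-by-case solution for two blocks,
a passage to many blocks, and a second induction. The passage to many blocks is incomplete
(see Remark~\ref{signs}). The convergence of $\hL$ is \cite[Lemma~2]{meyer}; it relies on
eigenvalue estimates that L\"owe and Terveer \cite{lowe} derive by the trace method.

The closest results outside \cite{meyer} concern change points. The Soules vectors used here
are the unbalanced Haar vectors (e.g., \cite{fryzlewicz}), and the greedy search is a form of
binary segmentation. That the noiseless criterion of binary segmentation peaks at a change
point is due to Venkatraman \cite{venkatraman} for scalar signals. Wang, Yu and Rinaldo
\cite[Appendix~D, Proposition~1]{wang} treat vector signals, whose criterion includes our
\eqref{score}. Piecewise convexity of such criteria is used in \cite{kovacs,londschien}, and
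a similar principle is known for decision trees \cite{elomaa}. The phenomenon is therefore
not new. The change-point results describe the shape of the criterion between two change
points; to apply them here one must also exclude flat stretches, since the search may select
any maximizer. We avoid both tasks by clearing the denominator at the optimal value, a
standard device of fractional programming \cite{dinkelbach}. For the random part we use
matrix concentration, as Oliveira \cite{oliveira} and Chung and Radcliffe \cite{chung} do.

\subsection{The stochastic block model}
Let $0=b_0<b_1<\cdots<b_M=n$ be integers. The \emph{blocks} are the intervals of nodes
$B_m=(b_{m-1},b_m]$, and $b_1,\ldots,b_{M-1}$ are the \emph{boundaries}. As in the analysis of
\cite{meyer}, the nodes are thus listed block by block, and $M$ is known. Edges are
independent, with probability $p_m$ inside $B_m$ and $q$ between blocks. The population mean
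is
\begin{equation}
  \bP=\sum_{m=1}^M(p_m-q)\one_{B_m}\one_{B_m}^\top+q\one\one^\top .
  \label{P}
\end{equation}
Loops may be sampled or omitted; if they are omitted, $\Ex\bA$ is $\bP$ with its diagonal
erased. The orthogonal projector onto the vectors that are constant on every block is
\[
  \bE=\sum_{m=1}^M|B_m|^{-1}\one_{B_m}\one_{B_m}^\top .
\]
The model is \emph{balanced} if $|B_m|=n/M$ and $p_m=p$ for all $m$. Every row of $\bP$ then
sums to $d=n(p+(M-1)q)/M$, and the normalized Laplacian of $\bP$ is
\begin{equation}
  \Lbar=\id-\frac{\bP}{d}=\id-\rho\bE-(1-\rho)\frac{\one\one^\top}{n},
  \qquad \rho=\frac{p-q}{p+(M-1)q}.
  \label{Lbar}
\end{equation}

\subsection{Content of the paper: overview of the results}
Theorems~\ref{blocks} and~\ref{convergence} together form the main result of \cite{meyer}.
The first is the exact recovery of blocks of arbitrary sizes. The second is the convergence of
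the barycentre in the balanced model, with an explicit bound that also covers sparse graphs.
In both, as in \cite{meyer}, the search is run on $\bP$. Theorem~\ref{blocks} is proved from
scratch. Theorem~\ref{convergence} uses three general tools, stated where they are needed: the
eigenvalue inequalities of Weyl and of Ostrowski, and the matrix Bernstein inequality.

Proposition~\ref{sample} is a supplement on which neither theorem depends. It treats the
search run on $\Abar$, which \cite{meyer} examines only numerically.

\section{A tour of the key ideas}

\noindent\textbf{Idea 1.} The first $M$ Soules vectors span the step functions on $M$
intervals. The sum of their tensor products is therefore the projector that averages over
these intervals, and no entry has to be computed.

\medskip
\noindent\textbf{Idea 2.} The score of a cut at $x$ is a ratio $N(x)/H(x)$. While $x$ stays
in one block, $N$ is a sum of squares of affine functions and $H$ is a concave parabola. If
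$\gamma>0$ is the best score, the best cut also maximizes $N-\gamma H$, which is strictly
convex on the block. The number of blocks and the earlier cuts play no role.

\medskip
\noindent\textbf{Idea 3.} Once the blocks of a balanced model are found, the Soules basis
diagonalizes both $\hL$ and $\Lbar$. Only $M$ eigenvalues remain to be compared, and the
congruence $\bA=\bD^{1/2}\hA\bD^{1/2}$ does this in one line.

\subsection{Organization of the paper}
Section~\ref{sec-soules} recalls Soules bases. Section~\ref{sec-search} presents the search
and its guarantee, and Section~\ref{sec-reconstruction} deduces the convergence of the
barycentre. A discussion follows in Section~\ref{sec-discussion}.
Section~\ref{sec-proofs} carries out Idea~2 and supplies the remaining proofs.

\section{Soules bases: definition and properties}\label{sec-soules}
We only need the Soules bases \cite{soules,elsner} whose first vector is constant. Level $1$
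consists of the vector $\bpsi_1=n^{-1/2}\one$ and the single \emph{leaf} $(0,n]$. To go from
level $l$ to level $l+1$, choose a leaf $(a,c]$ and an integer \emph{cut} $a<x<c$. Replace
this leaf by $(a,x]$ and $(x,c]$, and let $\bpsi_{l+1}$ be
\begin{equation}
  \bpsi_{a,x,c}=\frac{(c-x)\one_{(a,x]}-(x-a)\one_{(x,c]}}{\sqrt{(c-a)(x-a)(c-x)}} .
  \label{psi}
\end{equation}
The following property is standard.

\begin{lemma}\label{projector}
  If $J_1,\ldots,J_l$ are the leaves at level $l$, then $\bpsi_1,\ldots,\bpsi_l$ are
  orthonormal and
  \[
    \sum_{k=1}^l\bpsi_k\bpsi_k^\top=\sum_{m=1}^l|J_m|^{-1}\one_{J_m}\one_{J_m}^\top .
  \]
\end{lemma}

\begin{proof}
  Each new vector has norm one and sum zero, and is supported on a leaf on which its
  predecessors are constant. So $\bpsi_1,\ldots,\bpsi_l$ are $l$ orthonormal vectors in the
  $l$-dimensional space of vectors constant on each $J_m$. Both sides are the orthogonal
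  projector onto this space.
\end{proof}

\section{A Soules basis that finds the blocks}\label{sec-search}

\subsection{The greedy search}
The input of \cite[Algorithm~1]{meyer} is a symmetric matrix $\bX$. At each level the
algorithm selects, among all leaves and all cuts, a pair that maximizes the \emph{score}
\[
  \big|\langle\bpsi_{a,x,c}\bpsi_{a,x,c}^\top,\bX\rangle\big|
  =\big|\bpsi_{a,x,c}^\top\bX\bpsi_{a,x,c}\big| .
\]
Ties may be broken in any way. We write $\hE=\sum_{k\le M}\bpsi_k\bpsi_k^\top$.

\subsection{Theoretical guarantees for the search}

\begin{theorem}[{cf.\ \cite[Lemma~5 and Corollary~1]{meyer}}]\label{blocks}
  Suppose that $p_m>q$ for all $m$, or that $p_m<q$ for all $m$, and run the search on $\bP$.
  Then the leaves at level $M$ are the blocks $B_1,\ldots,B_M$. Consequently $\hE=\bE$, and
  $\sum_{k=1}^n\bpsi_k\bpsi_k^\top=\id$.
\end{theorem}

The proof is in Section~\ref{proof-blocks}.

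\begin{remark}\label{signs}
  Meyer works with $p_m\gg q$ \cite[Section~5.1]{meyer}, but no sign condition appears in the
  statement of \cite[Lemma~5]{meyer} or in the proof of \cite[Lemma~8]{meyer}. Some condition
  is needed. Take blocks of sizes $k,2k,k$, with $(p_1,p_2,p_3)=(0.1,0.8,0.1)$ and $q=0.3$.
  For a first cut at $k$, the sums of \eqref{psi} over the blocks are proportional to
  $(3,-2,-1)$. Its score vanishes, since $-0.2\cdot9+0.5\cdot4-0.2\cdot1=0$, and by symmetry
  so does the score at $3k$. The cut at $2k$ scores $k/10$, so the search splits a block.
\end{remark}

\section{The reconstruction of the barycentre}\label{sec-reconstruction}

\subsection{The estimator}
Let $\hat d_i$ be the average degree in $\Abar$ of the nodes in the level-$M$ leaf that
contains $i$, and let $\hD=\diag(\hat d_1,\ldots,\hat d_n)$.\footnote{This is the estimator
  described in words in \cite[Section~5.1]{meyer}. The formula displayed there omits the
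  division by the size of the block and neglects the edges that leave it.}
The adjacency matrix of the barycentre is
\[
  \hmu=\hD^{1/2}(\id-\hL)\hD^{1/2}.
\]

\subsection{Convergence of the estimator}
Let $\bA^{(1)},\ldots,\bA^{(T)}$ be drawn from a balanced model with $p\ge q$, $n\ge3$ and
$d\ge\log(nT)$. Randomness enters through the single quantity
\[
  \delta=\frac1d\max_{t\le T}\Big(\|\bA^{(t)}-\bP\|+\|\bD^{(t)}-d\id\|\Big).
\]

\begin{lemma}\label{concentration}
  With probability at least $1-4n^{-5/4}$, we have $\delta\le8\sqrt{\log(nT)/d}$.
\end{lemma}

This is a direct application of the matrix Bernstein inequality; see
Section~\ref{proof-concentration}.

\begin{theorem}[{cf.\ \cite[Lemma~2]{meyer}}]\label{convergence}
  Run the search on $\bP$. With probability at least $1-4n^{-5/4}$,
  \[
    \|\hL-\Lbar\|_F\le8\sqrt{\frac{M\log(nT)}{d}},
    \qquad
    \frac{\|\hmu-\bP\|_F}{\|\bP\|_F}\le16\sqrt{\frac{M\log(nT)}{d}} .
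  \]
\end{theorem}

For fixed $p,q,M,T$ this is the rate $O(\sqrt{\log n/n})$ of \cite{meyer}. Both errors also
tend to zero when $M,T$ are fixed and $d$ is of order $\log^2n$, as in the experiments of that
paper. The failure probabilities are summable, so the convergence is almost sure.

\begin{proof}
  Write $\alpha_k$ for the $k$th largest eigenvalue of a symmetric matrix. We use two
  consequences of the min--max principle \cite[Sections~4.3 and~4.5]{horn}. Weyl's inequality
  is $|\alpha_k(\bX)-\alpha_k(\bm Y)|\le\|\bX-\bm Y\|$. Ostrowski's theorem says that
  $\alpha_k(\bm S\bX\bm S^\top)=\theta_k\alpha_k(\bX)$ for some $\theta_k$ between the extreme
  eigenvalues of $\bm S\bm S^\top$; by continuity the square matrix $\bm S$ may be singular.

  By \eqref{Lbar}, the eigenvalues $l_k=1-\alpha_k(\bP)/d$ of $\Lbar$ are $l_1=0$,
  $l_2=\cdots=l_M=1-\rho$, and $l_k=1$ for $k>M$. Each graph of the sample satisfies
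  $\bA=\bD^{1/2}\hA\bD^{1/2}$, so $\alpha_k(\bA)=\theta_k\alpha_k(\hA)$ with
  $|\theta_k-d|\le\|\bD-d\id\|$. Since $|\alpha_k(\hA)|\le1$,
  \[
    d\,|\lambda_k-l_k|=|d\,\alpha_k(\hA)-\alpha_k(\bP)|
    \le|d-\theta_k|+|\alpha_k(\bA)-\alpha_k(\bP)|\le d\delta .
  \]
  Hence $|\lbar_k-l_k|\le\delta$. For any orthonormal basis with $\bpsi_1=n^{-1/2}\one$,
  subtracting \eqref{Lbar} from \eqref{Lhat} gives
  $\hL-\Lbar=\sum_{k\le M}(\lbar_k-l_k)\bpsi_k\bpsi_k^\top+\rho(\bE-\hE)$. Therefore
  \begin{equation}
    \|\hL-\Lbar\|_F\le\sqrt M\,\delta+\rho\,\|\hE-\bE\|_F .
    \label{errorL}
  \end{equation}

  Next, $\hmu$ is obtained by multiplying the $(i,j)$ entry of $\id-\hL$ by
  $(\hat d_i\hat d_j)^{1/2}$. This factor is within $d\delta$ of $d$, because every degree in
  the sample is. As $\|\id-\hL\|_F\le\sqrt M$ and $\bP=d(\id-\Lbar)$,
  \begin{equation}
    \|\hmu-\bP\|_F\le d\,\big(\sqrt M\,\delta+\|\hL-\Lbar\|_F\big).
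    \label{errorP}
  \end{equation}
  The last term of \eqref{errorL} vanishes: $\hE=\bE$ by Theorem~\ref{blocks} if $p>q$, and
  $\rho=0$ if $p=q$. Lemma~\ref{concentration} and $\|\bP\|_F\ge\|\bP\|=d$ finish the proof.
\end{proof}

Knowledge of $\bP$ is in fact unnecessary, as we show in Section~\ref{proof-sample}.

\begin{proposition}\label{sample}
  Run the search on $\Abar$. Let $n\to\infty$ with $M$ fixed and $d/\log(nT)\to\infty$, where
  $p\ge q$ and $T\ge1$ may depend on $n$. Then $\|\hL-\Lbar\|_F$ and
  $\|\hmu-\bP\|_F/\|\bP\|_F$ tend to zero almost surely.
\end{proposition}

\section{Discussion}\label{sec-discussion}
The search succeeds because of convexity, and the special form \eqref{P} matters little. Let
the edge probability between $B_m$ and $B_{m'}$ be an arbitrary symmetric array $K_{mm'}$.
The vector $\bm r(x)=(r_m(x))_m$ defined in \eqref{r} below has sum zero, and the numerator of
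the score becomes $|\bm r^\top\bm K\bm r|$. The proof of Theorem~\ref{blocks} therefore
applies whenever $\bm K$ is positive or negative definite on the vectors of sum zero. For two
blocks this is just $p_1+p_2\ne2q$.

Like \cite{meyer}, we have not analysed the preliminary clustering that orders the nodes.
Proposition~\ref{sample} rests on compactness and gives no rate.

\section{Additional proofs}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{blocks}}\label{proof-blocks}
Put $w_m=|p_m-q|>0$. The sum over $B_m$ of the numerator of \eqref{psi} is
\begin{equation}
  r_m(x)=(c-a)\,\big|B_m\cap(a,x]\big|-(x-a)\,\big|B_m\cap(a,c]\big| .
  \label{r}
\end{equation}
Since $\bpsi_{a,x,c}\perp\one$ and the $p_m-q$ have a common sign, \eqref{P} shows that the
score is
\begin{equation}
  F(a,x,c)=\frac{\sum_m w_m\,r_m(x)^2}{(c-a)(x-a)(c-x)} .
  \label{score}
\end{equation}
We read the intervals in \eqref{r} as real intervals and $|\cdot|$ as length. The two
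formulas, and the next lemma, then make sense for real boundaries and real
$b_0\le a<x<c\le b_M$. Each $r_m$ vanishes at $a$ and $c$, and is affine as long as $x$
crosses no boundary.

\begin{lemma}\label{cut}
  Let $C\subseteq(a,c)$ contain all the boundaries that lie in $(a,c)$. If $x^*$ maximizes
  $F(a,\cdot,c)$ over $C$, and the maximum $\gamma$ is positive, then $x^*$ is a boundary.
\end{lemma}

\begin{proof}
  The function
  \[
    g(x)=\sum_m w_m\,r_m(x)^2+\gamma\,(c-a)(x-a)(x-c)
  \]
  is nonpositive on $C\cup\{a,c\}$ and vanishes at $x^*$. If $x^*$ is not a boundary, it is
  interior to an interval $[u,v]=[b_{k-1},b_k]\cap[a,c]$. On this interval $g$ is a quadratic
  with positive leading coefficient. Hence $0=g(x^*)<\max\{g(u),g(v)\}\le0$, which is absurd.
\end{proof}

As long as fewer than $M-1$ cuts have been made, some boundary $b_m$ and some leaf $(a,c]$
satisfy $a<b_m<c$. This cut has a positive score, because
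\begin{equation}
  r_m(b_m)=(c-b_m)\,\big|B_m\cap(a,c]\big|>0 .
  \label{positive}
\end{equation}
The winning score is thus positive, and Lemma~\ref{cut}, applied to the integer cuts of the
winning leaf, shows that the winning cut is a boundary. The first $M-1$ cuts are distinct, so
they are the $M-1$ boundaries. Lemma~\ref{projector} at levels $M$ and $n$ gives the two
identities. \qed

\subsection{Proof of Lemma~\ref{concentration}}\label{proof-concentration}
The matrix Bernstein inequality \cite[Theorem~1.4]{tropp}, applied with both signs, reads as
follows. If $\bX_e$ are independent, centred, symmetric $n\times n$ matrices with
$\|\bX_e\|\le1$ and $\|\sum_e\Ex\bX_e^2\|\le d$, then for $s>0$
\[
  \mathbb P\Big(\Big\|\sum_e\bX_e\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2(d+s/3)}\Big).
\]
Let $a_e$ be the indicator of the edge $e$, and let $\bA_e$ and $\bD_e$ be the adjacency and
degree matrices of the graph whose only edge is $e$. Then $\bA=\sum_ea_e\bA_e$,
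$\bD=\sum_ea_e\bD_e$, and $\bA_e^2=\bD_e^2=\bD_e$ has norm one. The inequality thus applies
to both $\bA-\Ex\bA$ and $\bD-\Ex\bD$, with the same variance matrix
$\sum_e\operatorname{Var}(a_e)\bD_e\preceq\Ex\bD\preceq d\id$.

Take $s=3\sqrt{d\log(nT)}$, so that $3\le s\le3d$. All $2T$ deviations in the sample have
norm at most $s$, except with probability $4nT(nT)^{-9/4}\le4n^{-5/4}$. Omitting loops moves
$\Ex\bA$ and $\Ex\bD$ from $\bP$ and $d\id$ by at most $1$ in norm. Hence
$d\delta\le2s+2\le8s/3$. \qed

\subsection{Proof of Proposition~\ref{sample}}\label{proof-sample}
By Lemma~\ref{concentration} and the Borel--Cantelli lemma, $\delta\to0$ almost surely. Fix
such an outcome. The bounds \eqref{errorL} and \eqref{errorP} hold for every Soules basis, so
it suffices to show that $\rho\|\hE-\bE\|_F\to0$. Suppose not. Both factors are bounded, so
along a subsequence both stay away from zero. Refine the subsequence so that the first $M-1$
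cuts have a fixed relative order and, after division by $n$, converge to
$x_1,\ldots,x_{M-1}\in[0,1]$.

Let $F$ now be the function \eqref{score} for the boundaries $m/M$ in $[0,1]$ and the weights
$w_m=1$. We have $|r_m(x)|\le(x-a)(c-x)$, because
$r_m(x)=(c-x)|B_m\cap(a,x]|-(x-a)|B_m\cap(x,c]|$. Thus $F$ extends continuously to
$0\le a\le x\le c\le1$, with value $0$ when $x\in\{a,c\}$. Since $\|\Abar-\bP\|\le d\delta$
and $n(p-q)=M\rho d$, all integers $0\le a<x<c\le n$ satisfy
\begin{equation}
  \left|\frac{|\bpsi_{a,x,c}^\top\Abar\,\bpsi_{a,x,c}|}{n(p-q)}
  -F\Big(\frac an,\frac xn,\frac cn\Big)\right|\le\frac{\delta}{M\rho}\longrightarrow0 .
  \label{uniform}
\end{equation}

Fix $l\le M-1$, and call \emph{limit leaves} the intervals of positive length into which
$x_1,\ldots,x_{l-1}$ divide $(0,1]$. Let $(a_l,x_l,c_l)$ be the limit of the rescaled triple
chosen at the $l$th cut. If $(a,c]$ is a limit leaf and $a<x<c$, then $(a,x,c)$ is a limit of
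rescaled competitors of that triple, so \eqref{uniform} gives $F(a_l,x_l,c_l)\ge F(a,x,c)$.
Some boundary is interior to a limit leaf, so $F(a_l,x_l,c_l)>0$ by \eqref{positive}. Hence
$a_l<x_l<c_l$, and $(a_l,c_l]$ is itself a limit leaf. Lemma~\ref{cut} with $C=(a_l,c_l)$
shows that $x_l$ is a boundary, and it differs from $x_1,\ldots,x_{l-1}$.

The $x_l$ are therefore the $M-1$ points $m/M$. Each leaf at level $M$ then differs from the
corresponding block by $o(n)$ nodes, so their normalized indicator vectors differ by $o(1)$.
Lemma~\ref{projector} gives $\|\hE-\bE\|_F\to0$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{chung} F.~Chung and M.~Radcliffe, On the spectra of general random graphs,
  \emph{Electron. J. Combin.} 18 (2011), P215.

\bibitem{dinkelbach} W.~Dinkelbach, On nonlinear fractional programming,
  \emph{Management Sci.} 13 (1967), 492--498.

\bibitem{elomaa} T.~Elomaa and J.~Rousu, Generalizing boundary points,
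  \emph{Proc. AAAI}, 2000.

\bibitem{elsner} L.~Elsner, R.~Nabben and M.~Neumann, Orthogonal bases that lead to symmetric
  nonnegative matrices, \emph{Linear Algebra Appl.} 271 (1998), 323--343.

\bibitem{fryzlewicz} P.~Fryzlewicz, Unbalanced Haar technique for nonparametric function
  estimation, \emph{J. Amer. Statist. Assoc.} 102 (2007), 1318--1327.

\bibitem{horn} R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge
  University Press, 2013.

\bibitem{kovacs} S.~Kov\'acs, H.~Li, L.~Haubner, A.~Munk and P.~B\"uhlmann, Optimistic search:
  change point estimation for large-scale data via adaptive logarithmic queries,
  arXiv:2010.10194.

\bibitem{londschien} M.~Londschien, P.~B\"uhlmann and S.~Kov\'acs, Random forests for change
  point detection, arXiv:2205.04997.

\bibitem{lowe} M.~L\"owe and S.~Terveer, Spectral properties of the stochastic block model and
  their application to hitting times of random walks, arXiv:2401.07896.

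\bibitem{meyer} F.~G.~Meyer, The spectral barycentre of a set of graphs with community
  structure, arXiv:2502.00038, 2025. Numbering refers to the version with this title.

\bibitem{oliveira} R.~I.~Oliveira, Concentration of the adjacency matrix and of the Laplacian
  in random graphs with independent edges, arXiv:0911.0600.

\bibitem{soules} G.~W.~Soules, Constructing symmetric nonnegative matrices,
  \emph{Linear Multilinear Algebra} 13 (1983), 241--251.

\bibitem{tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices,
  \emph{Found. Comput. Math.} 12 (2012), 389--434; arXiv:1004.4389.

\bibitem{venkatraman} E.~S.~Venkatraman, \emph{Consistency results in multiple change-point
  problems}, Ph.D. thesis, Stanford University, 1992.

\bibitem{wang} D.~Wang, Y.~Yu and A.~Rinaldo, Optimal change point detection and localization
  in sparse dynamic networks, arXiv:1809.09602.

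\end{thebibliography}

\end{document}
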